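# The cost of short messages for average consensus in open multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ anonymous agents that share a clock, communicate in random pairs over noiseless links, and are replaced at random. They estimate the average of their current values, which are i.i.d. with a known distribution of variance $\sigma^2$ and finite fourth moment. When an agent has on average $\alpha^{-1}\ln N$ interactions in its life, with $\alpha$ fixed, the known lower bound on the mean square error is asymptotic to $(1-e^{-2\alpha})\sigma^2/N$. We determine how far it can be improved when messages have $b$ bits and agents have at most $N^{1/25}$ states. For every large fixed $b$, as $N\to\infty$, the best time-averaged error exceeds it by $\Theta(\alpha e^{-2\alpha}\,b^{-1}\ln b)\,\sigma^2/N$. The matching algorithm needs only $b$ bits of memory.

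## I. Introduction

In an open multi-agent system, agents keep leaving and joining while a computation is running. The quantity to be computed changes with them, so even the best algorithm retains some error. One cause is delay: the news of a replacement needs time to reach the other agents. Lower bounds based on this delay let agents store and transmit everything they have seen.

Actual messages are short. In a large system this restriction looks severe, since the average fluctuates on the scale $N^{-1/2}$ and every single message reveals very little about recent fluctuations. These must be amplified collectively before anyone can read them, and new ones keep appearing in the meantime. We quantify the resulting loss.

### A. State of the art

Monnoyer de Galland and Hendrickx [1] bounded the error of every averaging algorithm in a system of fixed size by comparing the spread of information with an infection. They later tightened this bound and extended it to transients and to other interaction models [2]. Both works allow unlimited memory and messages. The conclusion of [1] asks which restrictions on the agents have a significant effect on the bound. Specific algorithms for open systems include pairwise gossip [3] and quantized averaging [4].

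Limited communication has mostly been studied in closed systems, through quantized gossip [5], rate–distortion bounds [6], and population protocols with constant-size messages [7]. These works do not address the error under persistent replacements.

The closest technique comes from reconstruction on trees. Jain, Koehler, Liu and Mossel [8] proved that $b$-bit messages miss the Kesten–Stigum threshold by $2^{-\Theta(b)}$. They control the fourth moment of a scalar score, deduce that it is nearly Gaussian, and conclude that quantizing it loses information. We use a multivariate form of their idea, together with the view of Fisher information loss as quantization of the score [9]. Our construction borrows majority amplification [10], [11] and periodic restarts [12].

### B. Contribution

We study the model of [1] when $N\to\infty$ and an agent has on average $\alpha^{-1}\ln N$ interactions in its life. This is the regime in which the Infection bound of [1], in units of $\sigma^2/N$, has a limit strictly between $0$ and $1$. For anonymous agents with a clock, $b$-bit messages and at most $N^{1/25}$ states, we show that the optimal time-averaged error in those units is, for large fixed $b$,
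$$1-e^{-2\alpha}+\Theta\Big(\alpha e^{-2\alpha}\,\frac{\ln b}{b}\Big).$$

Section II defines the setting. Section III proves the lower bound, which strictly improves those of [1], [2] in this regime for every fixed $b$. It shows that accurate tracking requires amplifying many independent signals at once, and that short messages cannot sustain all of them. Section IV gives the matching algorithm. Letting $b$ grow there shows that the limit $1-e^{-2\alpha}$ cannot be improved for the class of all finite-state anonymous algorithms.

## II. Problem statement

### A. System description

There are $N$ labels, each occupied by one agent. Every pair of labels interacts according to a Poisson clock of rate $\lambda_c$, and the agent at each label is replaced at rate $\lambda_r$. A newcomer has an independent value, drawn from a fixed distribution with mean $0$, variance $\sigma^2>0$ and finite fourth moment. The value at label $i$ is $x_i(t)$. The system starts with $N$ newcomers.

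We choose units so that $\sigma=1$ and $(N-1)\lambda_c=1$, and we set
$$L=\ln N,\qquad \lambda=\lambda_r=\alpha/L,$$
where $\alpha>0$ is fixed.

**Definition 1.** In a *$(b,K)$-algorithm*, each agent has a state $z_i(t)\in\{1,\dots,K\}$, and all agents follow the same rules.

- The state of a newcomer is a function of its value.
- When $i$ and $j$ interact, $i$ receives a message in $\{0,1\}^b$ that is a function of $(z_j,z_i)$. Its new state is a function of $z_i$ and this message. The same holds for $j$.
- At a fixed, locally finite set of times, called *ticks*, each agent updates its state on its own.
- The estimate $y_i(t)$ is a function of $t$ and $z_i(t)$.

The first three rules may use the time and fresh random coins, which the partners of an interaction may share. All rules may depend on $N$, $\alpha$ and the value distribution.

The state is the whole memory of an agent, including what it retains of its own value. Letting a message depend on the receiver's state only strengthens the lower bound, and our construction does not use this freedom.

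### B. Objective

Let $\bar x(t)=\frac1N\sum_jx_j(t)$. As in [1], the error is $C(t)=\frac1N\sum_i(\bar x(t)-y_i(t))^2$. Since algorithms may be periodic, we average over time and define
$$\mathcal E_N(b,K)=\inf\ \liminf_{t\to\infty}\frac1t\int_0^tN\,\mathbb E[C(s)]\,ds,$$
where the infimum is over $(b,K)$-algorithms. The estimate $y_i=0$ achieves the value $1$.

With this normalization, the Infection bound of [1] is $\frac{N-1}{N}\mathbb E[1-e^{-2\lambda T_{\rm inf}}]$, where $T_{\rm inf}$ is the time an infection needs to pass from one given agent to another. Since $T_{\rm inf}/L\to1$ in probability [13], this bound tends to $1-e^{-2\alpha}$.

### C. Preliminary notions

We write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|$ for the Euclidean norm. The process $X(t)=\sqrt N\,\bar x(t)$ satisfies $\mathbb E[X(t)X(t')]=e^{-\lambda|t-t'|}$.

**Definition 2.** To build the *cone* of $(i,t)$ down to time $s$, start from $\{i\}$, go backward in time, and add every label that interacts with one already included. The cone consists of these labels and of their events between time $s$ and their inclusion. *Forward cones* are defined by reversing time.

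The state $z_i(t)$ is determined by the cone, with its coins and values, and by the states of its labels at time $s$.

**Definition 3.** The *tree model* is the same backward construction, except that each included label interacts at rate $1$ with a new label. The states at time $s$ are i.i.d. from the empirical distribution of the system at that time.

The number $n$ of labels in a tree of depth $d=t-s$ is that of a Yule process. It is geometric, with
$$\mathbb En=e^{d},\qquad \mathbb En^2\le2e^{2d},\tag{1}$$
and it stochastically dominates the number of labels in a backward or forward cone.

Draw the labels of the tree independently and uniformly from $\{1,\dots,N\}$. While $k$ distinct labels have appeared, the transition rates of the two constructions differ by $O(k^2/N)$ in total. Hence the cones of one or two independent uniform labels can be coupled with independent trees so that
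$$P(\text{the cones differ from the trees})=O(e^{2d}/N).\tag{2}$$

## III. Bound in terms of the message length

**Theorem 1.** *There is an absolute constant $m_0$ with the following property. Let $m\ge\max(m_0,\alpha)$ be an integer with $m\log_2m\ge8b$. If $K\le N^{1/25}$, then*
$$\liminf_{N\to\infty}\mathcal E_N(b,K)\ \ge\ 1-e^{-2\alpha}+\frac{\alpha e^{-2\alpha}}{432000\,m}.$$

We group arrivals into blocks and describe what an agent knows about $m$ blocks by a Fisher information matrix (Section III-A). Short messages slow the growth of its determinant (Section III-B). Directions with little information remain invisible much later, when cones are no longer trees (Section III-C). Many blocks are therefore noticed late (Section III-D), which increases the error (Section III-E).

Throughout, $\alpha$, $b$, $m$ and the value distribution are fixed. We move the origin of time to an arbitrary instant. Until Section III-E, we condition on the *configuration* at time $0$, that is, on all states and values. Asymptotic statements are uniform in the algorithm, the origin and the configuration. The label $i$ is uniformly random.

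### A. Information about blocks of arrivals

Set
$$\tau=\frac L{20},\qquad\tau_0=\frac L{400},\qquad w=\frac{\tau_0}{2m},\qquad v=\frac{\lambda w}3=\frac{\alpha}{2400\,m},$$
and note that $\lambda w\le1$. For $1\le k\le2m$, let $s_k=(k-1)w$, and call $J_k=(s_k,s_k+w/3]$ a *block*.

By truncation, choose a bounded function $\phi$ with $\mathbb E\phi(x)=0$, $\mathbb E\phi(x)^2=1$ and $\mathbb E[x\phi(x)]\ge1/2$. Let
$$Z_k=N^{-1/2}\sum\nolimits_{\text{arrivals during }J_k}\phi(x).$$
These variables are independent and centered, with variance $v$ and bounded fourth moments.

Select any $m$ blocks, renumber them $1,\dots,m$ in chronological order, and write $Z=(Z_1,\dots,Z_m)$. Consider the tree model from time $t\ge\tau_0$ down to time $0$.

- The vector $\Sigma(t)\in\mathbb R^m$ has as its $k$th coordinate the sum of $\phi(x)$ over the arrivals of the tree during $J_k$.
- The *view* $V(t)$ lists the initial state of the root label and all its events, with their times, values, coins and received messages. It is not erased at replacements, and it determines the state of the root.

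The *score* and the *information matrix* are
$$S(t)=\mathbb E[\Sigma(t)\mid V(t)],\qquad I(t)=\mathbb E[S(t)S(t)^\top].$$
By (1),
$$I_{kk}(t)\le\mathbb E\Sigma_k(t)^2=\lambda\int_{J_k}e^{t-s}ds\le e^{t-s_k}.\tag{3}$$

**Proposition 1.** *For $s\ge t\ge\tau_0$ and $a\in\mathbb R^m$, we have $I(s)\preceq e^{s-t}I(t)$ and*
$$\mathbb E(a\cdot S(s))^4\le e^{s-t}\,\mathbb E(a\cdot S(t))^4+6e^{2(s-t)}\big(a^\top I(t)a\big)^2.$$

*Proof.* Cut the tree of depth $s$ at time $t$. This leaves an upper part and $n$ i.i.d. trees of depth $t$, with centered scores $S^{1},\dots,S^{n}$. The upper part and the $n$ views determine $V(s)$, and no block lies above the cut. Thus
$$S(s)=\mathbb E[S^{1}+\dots+S^{n}\mid V(s)].\tag{4}$$
Both claims follow from Jensen's inequality and (1). ∎

### B. Loss caused by short messages

The next lemma is proved in Appendix A.

**Lemma 1.** *Let $Y_1,\dots,Y_n\in\mathbb R^m$ be i.i.d. and centered, with identity covariance and $\mathbb E(a\cdot Y_1)^4\le\kappa|a|^4$ for all $a$. Let $Y=n^{-1/2}\sum_lY_l$. If $n\ge m^5\kappa$ and $m\geq m_0$, then every random variable $M$ with at most $m^{m/8}$ values satisfies*
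$$\mathbb E\big|\mathbb E[Y\mid M]\big|^2\le m-\sqrt m/9.$$

An algorithm could avoid this loss by making its score heavy-tailed. The following proof shows that keeping the tails heavy also costs information.

**Proposition 2.** *If $N$ is large and $I(\tau)\succeq e^{\tau-\tau_0}\mathrm{Id}$, then*
$$\ln\det I(\tau)\le\sum_{k=1}^m(\tau-s_k)-\tau_0.$$

*Proof.* By Proposition 1, $I(t)\succeq\mathrm{Id}$ on $[\tau_0,\tau]$. Let $T=12\ln m$. For the times $t_j=\tau_0+jT$ in this interval, put $I_j=I(t_j)$ and
$$B_j=e^{-T}I_j^{-1/2}I_{j+1}I_j^{-1/2},\qquad\ell_j=-\ln\det B_j,\qquad\kappa_j=\sup_{a\ne0}\frac{\mathbb E(a\cdot S(t_j))^4}{(a^\top I_ja)^2}\ge1.$$
Since $0\prec B_j\preceq\mathrm{Id}$, we have $\ell_j\ge0$ and $B_j\succeq e^{-\ell_j}\mathrm{Id}$. Proposition 1 then gives
$$\kappa_{j+1}\le e^{2\ell_j}(e^{-T}\kappa_j+6).\tag{5}$$

We claim that
$$\kappa_j\le e^{T/2}\quad\Longrightarrow\quad\ell_j\ge T.\tag{6}$$
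After time $\tau_0$, the vector $\Sigma$ changes only when the root interacts, by the addition of the partner's vector $\tilde\Sigma$. Given $V(s^-)$, the root's previous tree is independent of the partner's tree, the coins and the received message $M$. The score therefore jumps by
$$\delta(s)=\mathbb E[\tilde\Sigma\mid V(s^-),\text{coins},M],$$
which is centered given $V(s^-)$. So $S$ is a martingale with jumps at rate $1$, and
$$I_{j+1}=I(t_{j+1}-1)+\int_{t_{j+1}-1}^{t_{j+1}}\mathbb E[\delta(s)\delta(s)^\top]\,ds.\tag{7}$$

For $s$ in this range, cut the partner's tree at $t_j$. As in (4), we may replace $\tilde\Sigma$ in the definition of $\delta(s)$ by a sum of $n$ independent copies of $S(t_j)$. Here $\mathbb En=e^{s-t_j}\ge m^{12}/e\ge2m^{11}$.

Conditioning also on $n$ can only increase the second moment of the conditional expectation. Given $n$, $V(s^-)$ and the coins, the copies remain i.i.d. and $M$ takes at most $2^b\le m^{m/8}$ values. Since $\kappa_j\le m^6$, Lemma 1 applies whenever $n\ge m^{11}$. Hence
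$$\mathbb E|I_j^{-1/2}\delta(s)|^2\le m\,\mathbb En-\frac{\sqrt m}9\,\mathbb E[n\mathbf 1_{n\ge m^{11}}]\le e^{s-t_j}\Big(m-\frac{\sqrt m}{18}\Big).$$
Inserting this into (7) and using Proposition 1 gives
$$\operatorname{tr}B_j\le\frac me+\Big(1-\frac1e\Big)\Big(m-\frac{\sqrt m}{18}\Big)\le m-\frac{\sqrt m}{30}.$$
Thus $\ell_j\ge m-\operatorname{tr}B_j\ge\sqrt m/30\ge T$ if $m_0$ is large. This proves (6).

If $\kappa_j>e^{T/2}$, then (5) gives $\kappa_{j+1}\le7e^{2\ell_j-T/2}\kappa_j$. Otherwise, (5) and (6) give $\kappa_{j+1}\le7e^{2\ell_j}\le7e^{3\ell_j-T}\kappa_j$. In both cases,
$$\ln\kappa_{j+1}-\ln\kappa_j\le3\ell_j-T/3.\tag{8}$$

Given a tree of depth $\tau_0$ with $n$ labels, its number of arrivals is Poisson with mean at most $\alpha n$. Since $\phi$ is bounded and centered, (1) gives $\mathbb E(a\cdot\Sigma(\tau_0))^4=O(e^{2\tau_0})$ for unit $a$. Hence $\ln\kappa_0\le2\tau_0+O(1)$. Summing (8), with $\tau-\tau_0=19\tau_0$, yields
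$$\sum\nolimits_j\ell_j\ge\tfrac{13}9\tau_0-O(1)\ge\tau_0.$$
Finally, $\ln\det I(\tau)\le\ln\det I(\tau_0)+m(\tau-\tau_0)-\sum_j\ell_j$. Hadamard's inequality and (3) bound $\ln\det I(\tau_0)$ by $\sum_k(\tau_0-s_k)$. ∎

### C. From the tree to the finite system

The tree model is accurate at time $\tau$, but we need to control estimates after time $L$. Anonymity provides the link: everything an agent later learns about the past comes from a random sample of the states at time $\tau$.

**Proposition 3.** *Let $r\in[0,\tau_0]$ and $a\in\mathbb R^m$, with $|a|\le1$, depend on $N$. If $e^{r-\tau}a^\top I(\tau)a\to0$, then*
$$\big\|\mathbb E[a\cdot Z\mid z_i(L+r)]\big\|\to0.$$

Fix $\theta\in(0,1/2]$. In the *tilted system*, the values arriving during $J_k$ have density $1+\theta a_k\phi/\sqrt N$ with respect to their original distribution. Let $n_z$ and $n'_z$ count the agents in state $z$ at time $\tau$ in the original and tilted systems. The following lemma is proved in Appendix B.

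**Lemma 2.** *For large $N$, the two systems can be coupled so that, with probability $1-o(1)$,*
$$\sum\nolimits_z\big(\sqrt{n_z}-\sqrt{n'_z}\big)^2\le\mathcal H,$$
*where $\mathcal H\geq 0$ is a random variable with $\mathbb E\mathcal H\le2a^\top I(\tau)a+K$.*

We also use two standard bounds on total variation distance. Samples of size $n$ drawn with and without replacement from $N$ objects of $K$ types are at distance at most $2Kn/N$ [14]. By tensorization of the Hellinger affinity, i.i.d. samples of size $n$ from distributions $p$ and $p'$ are at distance at most $\big(n\sum_z(\sqrt{p_z}-\sqrt{p'_z})^2\big)^{1/2}$.

*Proof of Proposition 3.* Let $\chi=e^{r-\tau}$. Then $K\chi\le N^{1/25-19/400}\to0$, so $\chi\,\mathbb E\mathcal H\to0$.

Fix $\omega>1$. By (1), the cone of $(i,L+r)$ down to $\tau$ has at most $\omega\chi N$ labels, except with probability $1/\omega$. Condition on this cone up to relabelling, with its coins and values. Its labels are then a uniform sample without replacement, independent of the past. In both systems, $z_i(L+r)$ is the same function of their states at time $\tau$. The distance between the two laws of $z_i(L+r)$ is therefore at most
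$$\frac1\omega+4\omega K\chi+\sqrt{\omega\chi\,\mathbb E\mathcal H}+o(1).$$
Since $\omega$ is arbitrary, this distance tends to $0$.

The likelihood ratio of the two systems is $\Lambda=\prod(1+\theta a_k\phi(x)/\sqrt N)$, where the product is over the arrivals in the blocks. Given the arrival times, the terms of its expansion are orthogonal. Averaging over the Poisson numbers of arrivals gives, with $y=v\theta^2|a|^2$,
$$\|\Lambda-1-\theta\,a\cdot Z\|^2=e^y-1-y\le\theta^4.$$
Hence $|\mathbb E[f\,a\cdot Z]|\le\theta+o(1)$, uniformly over functions $f$ of $z_i(L+r)$ with $|f|\le1$. Since $\theta$ is arbitrary, the conditional expectation tends to $0$ in $L^1$. Its fourth moment is bounded, so it also tends to $0$ in $L^2$. ∎

### D. Half of the blocks are noticed late

**Proposition 4.** *Fix $\eta>0$. For large $N$ and every $\rho\in[w/3,2w/3]$, at least $m$ of the $2m$ blocks satisfy*
$$\big\|\mathbb E[Z_k\mid z_i(L+s_k+\rho)]\big\|\le\eta.\tag{9}$$

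*Proof.* Otherwise, along a sequence of values of $N$, we can select $m$ blocks that violate (9). Renumber them as in Section III-A and set $r_k=s_k+\rho$. Let $f_k$ be the conditional expectation in (9) divided by its norm, and let $g_k=\mathbb E[f_kZ]\in\mathbb R^m$. By Proposition 3, for unit vectors $a$,
$$e^{r_k-\tau}a^\top I(\tau)a\to0\quad\Longrightarrow\quad a\cdot g_k\to0.\tag{10}$$

We have $|g_k|\le1$, and the $k$th coordinate of $g_k$ exceeds $\eta$. For $l>k$, (3) gives $e^{r_k-\tau}I_{ll}(\tau)\le e^{-w/3}$, so the $l$th coordinate tends to $0$. Along a subsequence, $g_1,\dots,g_m$ thus converge to a basis of $\mathbb R^m$.

Let $\nu_1\ge\dots\ge\nu_m$ be the eigenvalues of $I(\tau)$. Suppose that $e^{r_k-\tau}\nu_k\to0$ for some $k$ along a further subsequence. The eigenvectors of $\nu_k,\dots,\nu_m$ span a space of dimension $m-k+1$, which contains a unit vector $a$ orthogonal to $g_{k+1},\dots,g_m$. For $l\le k$ we have $r_l\le r_k$, so $a\cdot g_l\to0$ by (10). This is impossible, since the $g_l$ converge to a basis.

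Therefore $\ln\nu_k\ge\tau-r_k-O(1)\ge\tau-s_k-w$ for all $k$ and large $N$. Since $s_m+w\le\tau_0$ and $mw=\tau_0/2$, we obtain
$$I(\tau)\succeq e^{\tau-\tau_0}\mathrm{Id},\qquad\ln\det I(\tau)\ge\sum\nolimits_k(\tau-s_k)-\tau_0/2.$$
This contradicts Proposition 2. ∎

### E. Global error

*Proof of Theorem 1.* The configuration at time $0$ is now random. For $t\ge L$, let $\Pi$ denote conditional expectation given this configuration and $z_i(t)$. Then
$$N\,\mathbb E[C(t)]\ge1-\|\Pi X(t)\|^2.$$

Put $L'=L-\sqrt L$ and $t'=t-L'$. The variables $d_j=x_j(t)-e^{-\lambda L'}x_j(t')$ are independent and centered, have variance at most $1$, and are independent of the interactions. Let $\mathcal A$ be the label set of the cone of $(i,t)$ down to $t'$. Condition on $i$, the past up to $t'$, the interactions, and all events at labels in $\mathcal A$. This determines $z_i(t)$ and leaves $d_j$ centered for $j\notin\mathcal A$. Hence
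$$\|\Pi(X(t)-e^{-\lambda L'}X(t'))\|^2\le\mathbb E|\mathcal A|/N\le e^{-\sqrt L},$$
and so
$$N\,\mathbb E[C(t)]\ge1-e^{-2\alpha}\|\Pi X(t')\|^2-o(1).\tag{11}$$
In particular, the error is at least $1-e^{-2\alpha}-o(1)$ at every time $t\geq L$.

Now take $t=L+s_k+\rho$ with $\rho\in[w/3,2w/3]$, so that $t'\in[s_k+w/3,s_k+w]$. Whatever the configuration, the conditional covariance of $X(t')$ and $Z_k$ is
$$\beta=\mathbb E[x\phi(x)]\,\lambda\int_{J_k}e^{-\lambda(t'-s)}ds\in\Big[\frac v{2e},\,v\Big].$$
Let $F_k$ be the event that the configuration satisfies (9), and let $W=(\beta/v)\mathbf 1_{F_k}Z_k$. Then $\|\Pi W\|\le\eta$ and $\|X(t')-W\|^2=1-\beta^2P(F_k)/v$. For $\eta\le1$, it follows that
$$\|\Pi X(t')\|^2\le1-\frac v{30}P(F_k)+3\eta.$$

By Proposition 4, $\sum_{k=1}^{2m}P(F_k)\ge m$ for each $\rho$. The times considered cover one third of $[L,L+\tau_0]$. By (11), the average of $N\,\mathbb E[C(t)]$ over this interval is at least
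$$1-e^{-2\alpha}+e^{-2\alpha}v/180-3\eta-o(1).$$
The origin and $\eta$ were arbitrary, and $v=\alpha/(2400m)$. ∎

## IV. A matching finite-state algorithm

### A. Algorithm description

A *run* of the algorithm encodes the current value of $X$ as a small bias in a population of signs. It then amplifies this bias until a bounded number of samples reveals it. We keep $m$ staggered runs in progress. Ticks are the integer times, and each message is the sender's whole state.

Fix a large integer $m$ and set
$$p=\lceil e^{3m}\rceil,\qquad\vartheta=2\pi/p,\qquad R=1600m,\qquad p'=\lceil e^{13m}\rceil.$$
Each agent stores a rounded value $q(x_i)$, where $q$ takes $O(e^{2m})$ values, $|q|\le e^m$, $\mathbb Eq(x)=0$ and $\|q(x)-x\|=O(e^{-m})$. Such a $q$ is obtained by truncating, rounding and centering, using the fourth moment and the inequality
$$(|x|-h)_+\le x^2/(4h).\tag{12}$$
A newcomer sets all counters, registers and readings below to $0$.

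**Acquisition.** A run begins with $p^2$ time units during which each agent keeps a counter $c_i$ modulo $p$, initially $0$. On meeting $j$, it adds an independent random sign of mean $e^{-m}q(x_j)$. At the end, it sets a register $u_i$ to a random sign of mean $\sin(\vartheta c_i)$.

**Amplification.** The run continues with *rounds* of $m$ time units, during which the register lies in $R^{-1}\mathbb Z\cap[-R,R]$.

- At an interaction, both partners adopt $u_i+u_j$, clipped to $[-R,R]$.
- At a tick, $u_i$ is multiplied by $e^{-1/2}$ and rounded toward $0$ on the grid.
- After the last tick of the round, $u_i$ is replaced by its sign, with a fair coin for $0$.

Let $A$ be the gain of a round, given by Proposition 5 below, and define
$$\gamma_0=e^{-m}N^{-1/2}\,p^2\sin\vartheta\;e^{-p^2(1-\cos\vartheta)},\qquad\gamma_k=A^k\gamma_0.$$
Note that $\sqrt N\gamma_0=\Theta(e^{2m})$. The run has $k^*$ rounds, where $k^*$ is the largest $k$ with $\gamma_k\le e^{-5m}$. Its duration is $D=p^2+mk^*$.

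**Reading.** Runs are launched so as to end at the multiples of $D'=p'\lceil D/(mp')\rceil$. When a run ends, each agent copies its sign into a *display bit*. A newcomer draws this bit uniformly. In each period between consecutive multiples of $p'$, each agent adds up the display bits it receives, stopping after $2p'$ of them. It stores the total as its *reading* $Y_i$ at the end of the period. Its estimate is
$$y_i=N^{-1/2}\operatorname{clip}_{[-m^2,m^2]}\Big(\frac{e^{-\lambda D}\,Y_i}{p'\gamma_{k^*}}\Big).$$

### B. Results

**Proposition 5.** *For large $N$, there is a number $A\in[e^{m/2}/6,\,e^{m/2}]$ with the following property. If the signs have average $\xi$ at the start of a round and $\xi'$ at its end, then*
$$|\xi'-A\xi|\le e^{2m}\xi^2+|\zeta|,\qquad\mathbb E\zeta^2=O(e^{2m}/N),$$
*with an absolute implied constant.*

*Proof.* Let $\Phi(\xi)$ be the expected final sign of the root in the tree model, and let $\zeta=\xi'-\Phi(\xi)$. Expanding $\zeta^2$ as an average over two independent uniform labels and applying (2) gives the bound on $\mathbb E\zeta^2$.

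Given a tree with $n$ labels, the expected final sign is a multilinear function of the means of the initial signs, bounded by $1$. Hence $|\Phi''|\le\mathbb En^2\le2e^{2m}$. The rules are odd, so $\Phi(0)=0$. It remains to estimate
$$A:=\Phi'(0)=\mathbb E[\operatorname{sign}(u)\,\Gamma],$$
where $u$ is the final register of the root and $\Gamma$ is the sum of the initial signs, now uniform. Clearly $A\le\|\Gamma\|=e^{m/2}$. As $N\to\infty$, the tree contains no replacement with probability tending to $1$. It thus suffices to show $A\ge e^{m/2}/5$ when $\lambda=0$.

For a tree of depth $t$, let $U=e^{-\lfloor t\rfloor/2}\Gamma$ be the register without clipping or rounding, and let $d(t)=\|u-U\|^2$. By (1), $\mathbb EU^4\le6e^{2(t-\lfloor t\rfloor)}$. By (12), clipping the sum of two independent copies of $U$ changes it by at most $7/R$ in $L^2$. The errors $u-U$ of two partners are independent and centered, and clipping is $1$-Lipschitz. So between ticks, as long as $d\le1$,
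$$\dot d\le-d+\big(\sqrt{2d}+7/R\big)^2\le d+21/R.$$
A tick turns $d$ into at most $(\sqrt{d/e}+1/R)^2\le d/e+2/R$. Each unit of time therefore adds at most $16/R$. The condition $d\le1$ persists, and $d(m)\le1/100$.

At time $m$ we have $\mathbb EU^2=1$ and $\mathbb EU^4\le6$, so $\mathbb E|U|\ge1/\sqrt6$ by Hölder's inequality. Thus
$$e^{-m/2}A=\mathbb E[\operatorname{sign}(u)U]\ge\mathbb E|U|-2\|u-U\|\ge1/5.\qquad∎$$

**Theorem 2.** *Let $m$ be large enough, depending on $\alpha$ and the value distribution, and let $b\ge3m\log_2m$. Then*
$$\limsup_{N\to\infty}\mathcal E_N(b,2^b)\le1-e^{-2\alpha}+\frac{13\,\alpha e^{-2\alpha}}m.$$

*Proof.* Call a random variable $\Xi$ *negligible* if $\limsup_N\mathbb E\min(1,|\Xi|)=O(e^{-m})$. All estimates below are uniform over the runs, the agents, and the times after the first run has been read.

*Duration and memory.* We have $k^*\ln A\le L/2$ and $\ln A\ge m/2-\ln6$, so $D\le p^2+(1+4/m)L$. At most $m$ runs are active at once. Since $D'\to\infty$, at most one is in acquisition. The $m$ registers take $2\log_2m+O(1)$ bits each, and the other variables take $O(m)$ bits in total. The state thus fits in $b$ bits.

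*Acquisition.* Consider a run launched at time $t_0$, and let $\xi_k$ be the average sign after $k$ rounds. Condition on all replacements and values. The increments of $c_i$ then arrive at rate $1$, with mean
$$\bar q_i(t)=\frac{e^{-m}}{N-1}\sum\nolimits_{j\ne i}q(x_j(t)).$$
If $i$ is not replaced during acquisition, the characteristic function of a compound Poisson sum gives
$$\mathbb E\sin(\vartheta c_i)=e^{-p^2(1-\cos\vartheta)}\sin\Big(\sin\vartheta\int_{t_0}^{t_0+p^2}\bar q_i(t)\,dt\Big).$$
For the vanishing fraction of replaced labels, the same formula on a shorter interval bounds this expectation in absolute value by $\int|\bar q_i|$.

Let $X_q=N^{-1/2}\sum_jq(x_j(t_0))$. Since $\lambda p^2\to0$, we have $\|e^m\sqrt N\,\bar q_i(t)-X_q\|\to0$ throughout acquisition. The conditional mean of $\xi_0/\gamma_0$ therefore differs from $X_q$ by a term tending to $0$ in probability.

The Poincaré inequality for Poisson processes [15, Ch. 18] implies that a functional changing by at most $h$ when a point is added has variance at most $h^2$ times the expected number of points. Here there are $Np^2/2$ interactions on average, and each changes $\sum_i\sin(\vartheta c_i)$ by at most $2\vartheta$. Including the final coins, the conditional variance of $\xi_0$ is at most $(8\pi^2+1)/N$. Since $\|X_q-X(t_0)\|=O(e^{-m})$, the difference $\xi_0/\gamma_0-X(t_0)$ is negligible.

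*Amplification.* Put $\hat\xi_k=\xi_k/\gamma_k$. Proposition 5 gives
$$|\hat\xi_{k+1}-\hat\xi_k|\le e^{2m}\gamma_k\hat\xi_k^2+|\zeta_k|/\gamma_{k+1}.$$
Since $A\ge2$, we have $\sum_{k<k^*}\gamma_k\le e^{-5m}$, and $\Xi=\sum_{k<k^*}|\zeta_k|/\gamma_{k+1}$ has mean $O(e^{-m})$. The event $|\hat\xi_0|+\Xi\le e^m$ has probability $1-O(e^{-m})-o(1)$. On this event, induction on $k\le k^*$ gives
$$|\hat\xi_k|\le2e^m,\qquad|\hat\xi_k-\hat\xi_0|\le\Xi+4e^{-m}.$$
Hence $\hat\xi_{k^*}-X(t_0)$ is negligible.

*Reading.* At time $t$, consider the run displayed during the last completed period, and let $t_0$ be its launch time. Then
$$t-t_0\le D+D'+p'\le(1+6/m)L.$$
During that period, display bits change only through replacements. Their average is thus $e^{-\lambda(t-t_0-D)}\xi_{k^*}+o(1)$ in probability.

Given the display bits, the sum of all those received by label $i$ in the period is compound Poisson with variance $p'$. It equals $Y_i$ except with probability $O(1/p')+o(1)$. Since $\gamma_{k^*}\ge e^{-11m/2}$, we have $1/(\gamma_{k^*}\sqrt{p'})\le e^{-m}$. It follows that
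$$\frac{e^{-\lambda D}Y_i}{p'\gamma_{k^*}}-e^{-\lambda(t-t_0)}X(t_0)$$
is negligible.

The fourth moment of $X$ is bounded, so clipping and (12) give
$$\big\|\sqrt N\,y_i(t)-e^{-\lambda(t-t_0)}X(t_0)\big\|=O(m^2e^{-m/2}+m^{-2})+o(1).$$
Finally, $\|X(t)-e^{-\lambda(t-t_0)}X(t_0)\|^2=1-e^{-2\lambda(t-t_0)}$. Therefore
$$N\,\mathbb E[C(t)]\le1-e^{-2\alpha(1+6/m)}+O(m^{-2})+o(1),$$
which proves the theorem for large $m$. ∎

Choosing $m=\Theta(b/\ln b)$ in each theorem gives the announced result.

**Corollary 1.** *There are absolute constants $c_1,c_2>0$ such that the following holds. Fix $\alpha$, the value distribution, and $b$ large enough in terms of these. If $2^b\le K\le N^{1/25}$, then for all large $N$,*
$$c_1\,\alpha e^{-2\alpha}\frac{\ln b}b\ \le\ \mathcal E_N(b,K)-(1-e^{-2\alpha})\ \le\ c_2\,\alpha e^{-2\alpha}\frac{\ln b}b.$$

### C. Discussion

Corollary 1 also gives the cost of $b$ bits of memory with unrestricted messages, since an agent has nothing more to send than its state. Raising the memory from $b$ bits to $\frac1{25}\log_2N$ bits, while keeping $b$-bit messages, changes the excess error by at most a constant factor.

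Short messages cost much less in a closed system. When $\lambda=0$, one run suffices. Acquisition and reading then need only one-bit messages, if the sender draws the random sign. Messages of $O(\ln m)$ bits thus give normalized error $O(m^{-4})$ at time $(1+4/m)L+O(1)$, so the relative excess delay is exponentially small in the message length. In the open system, the bits must be shared among all runs in progress, and Theorem 1 shows that no other encoding avoids a comparable loss.

Finally, simulations in [1] with ten agents found plain gossip to follow the trend of the Infection bound. In our regime the two are far apart. An expected fraction at least $\lambda/(1+\lambda)$ of the agents have not yet interacted, and under gossip they output their own value. The normalized error of gossip is thus at least $(N-1)\lambda/(1+\lambda)$, which diverges, whereas that of the algorithm above stays below $1$ for large $m$.

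## V. Conclusions

For anonymous agents with a clock, at most $N^{1/25}$ states and lifetimes of order $\ln N$ interactions, we determined the asymptotic cost of $b$-bit messages up to a constant factor for all large $b$. The Infection bound is not attained for any fixed $b$, and it is approached at the rate $\ln b/b$.

The constants are far from optimized, and the results give no useful numerical bound for small systems. The lower bound uses the restriction on memory in Proposition 3. We do not know whether unlimited memory reduces the cost of short messages. The case where $\alpha\to0$ with $N$, and the case of agents without a common clock, also remain open.

## Appendix

### A. Proof of Lemma 1

Let $h(y)$ be the distance from $y$ to the set of values of $\mathbb E[Y\mid M]$, and let $G$ be a standard Gaussian vector in $\mathbb R^m$. Bounding the density of $G$ by its maximum shows that a ball of radius $r$ has probability at most $(er^2/m)^{m/2}$. Hence, for large $m$,
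$$P\big(h(G)\le m^{1/4}\big)\le m^{m/8}(em^{-1/2})^{m/2}=(em^{-1/4})^{m/2}\le\tfrac12,$$
and $\mathbb Eh(G)\ge m^{1/4}/2$.

We compare $Y$ with $G$ by Lindeberg's method. Let $\tilde h(y)=\mathbb Eh(y+G/\sqrt m)$. Since $h$ is $1$-Lipschitz, $|h-\tilde h|\le1$. For a unit vector $a$, Gaussian integration by parts gives
$$|\partial_a^3\tilde h(y)|=m\,\big|\mathbb E\big[\partial_ah(y+G/\sqrt m)\,((a\cdot G)^2-1)\big]\big|\le\sqrt2\,m.$$
By Cauchy–Schwarz, $\mathbb E|Y_1|^3\le m^{3/2}\sqrt\kappa$ and $\mathbb E|G|^3\le\sqrt3\,m^{3/2}$. Replace the $Y_l$ one at a time by independent standard Gaussian vectors. The Taylor terms of order at most two cancel, so
$$|\mathbb E\tilde h(Y)-\mathbb E\tilde h(G)|\le\frac{\sqrt2\,m^{5/2}(\sqrt\kappa+\sqrt3)}{6\sqrt n}\le1.$$
Thus $\mathbb Eh(Y)\ge m^{1/4}/2-3\ge m^{1/4}/3$, and
$$m-\mathbb E\big|\mathbb E[Y\mid M]\big|^2=\mathbb E\big|Y-\mathbb E[Y\mid M]\big|^2\ge(\mathbb Eh(Y))^2\ge\sqrt m/9.\qquad∎$$

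### B. Proof of Lemma 2

*Coupling.* Let $\bar\phi=\sup|\phi|$ and $\varepsilon=\bar\phi/\sqrt N$. The two systems share all clocks and coins. Mark each arrival in the selected blocks independently with probability $\varepsilon$. In the tilted system, redraw the marked values of $J_k$ with density $1+\theta a_k\phi/\bar\phi$, and keep all other values. This produces the required distribution. Given either system, each arrival is marked with probability at most $3\varepsilon$.

Let $Q=L^4e^\tau=N^{1/20+o(1)}$. By geometric and Poisson tail bounds, all backward and forward cones over $[0,\tau]$ contain at most $Q$ labels and $Q$ arrivals, except with probability smaller than any power of $1/N$. The same holds for the tree. By Cauchy–Schwarz, the exceptional events contribute $O(N^{-10})$ to the expectations below, and we omit these terms.

*Variances.* Suppose that $|f_j|\le1$ and that $f_j$ depends only on the cone of $(j,\tau)$, with its coins, marks and both sets of values. We claim that
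$$\operatorname{Var}\sum\nolimits_jf_j\le4Q^2\sum\nolimits_j\mathbb E|f_j|.\tag{13}$$
Fix $j$, let $\mathcal A$ be the label set of its cone, and resample all clocks, coins, marks and arrival values involving a label of $\mathcal A$. For any fixed set $\mathcal A_0$, the data involving $\mathcal A_0$ determine whether $\mathcal A=\mathcal A_0$, and in that case they determine $f_j$. The resampled variables $\tilde f_l$ therefore have the original law and are independent of $f_j$.

Moreover, $\tilde f_l=f_l$ unless $l$ lies in the forward cone of a label of $\mathcal A$, before or after resampling. There are at most $2Q^2$ such $l$. Hence
$$\operatorname{Cov}\Big(f_j,\sum\nolimits_lf_l\Big)=\mathbb E\Big[f_j\sum\nolimits_l(f_l-\tilde f_l)\Big]\le4Q^2\,\mathbb E|f_j|,$$
which proves (13).

Write $\mu_z=\mathbb En_z$, $\mu'_z=\mathbb En'_z$ and $\Delta_z=n'_z-n_z$. Take $f_j=\mathbf 1_{z'_j(\tau)=z}-\mathbf 1_{z_j(\tau)=z}$, where $z'_j$ is the state in the tilted system. If $f_j\ne0$, then the cone of $j$ contains a mark and $j$ is in state $z$ in one of the systems. Thus
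$$\sum\nolimits_j\mathbb E|f_j|\le3\varepsilon Q(\mu_z+\mu'_z).$$
Since $\varepsilon Q\to0$, this also implies $\mu'_z\le2\mu_z$. With (13), we obtain
$$\mathbb E|\Delta_z|\le9\varepsilon Q\mu_z,\qquad\operatorname{Var}\Delta_z\le36\varepsilon Q^3\mu_z,\qquad\operatorname{Var}n_z\le4Q^2\mu_z.\tag{14}$$

*Rare and common states.* Call $z$ *rare* if $\mu_z\le N^{1/4}$, and *common* otherwise. By Chebyshev's inequality, all common states satisfy $n_z\ge\mu_z/2$, except with probability at most $16KQ^2N^{-1/4}=o(1)$. When they do,
$$\sum_z\big(\sqrt{n_z}-\sqrt{n'_z}\big)^2\le\mathcal H:=\sum_{z\text{ rare}}|\Delta_z|+2\sum_{z\text{ common}}\frac{\Delta_z^2}{\mu_z}.$$
Both $\varepsilon QN^{1/4}$ and $\varepsilon Q^3$ tend to $0$, so (14) gives
$$\mathbb E\mathcal H\le2\sum_{z\text{ common}}\frac{(\mathbb E\Delta_z)^2}{\mu_z}+o(K).\tag{15}$$

*Means.* Let $\Lambda_i$ be the likelihood ratio of the arrival values in the cone of $(i,\tau)$, and let $\Sigma^{\rm cone}$ be the analogue of $\Sigma(\tau)$ for that cone. Then
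$$\mathbb E\Delta_z=N\,\mathbb E[\mathbf 1_{z_i(\tau)=z}(\Lambda_i-1)],\qquad\Lambda_i-1=\frac{\theta\,a\cdot\Sigma^{\rm cone}}{\sqrt N}+O\Big(\frac{Q^2}N\Big).$$
In the tree model, let $p_z$ be the probability that the root is in state $z$ at time $\tau$, and let $h_z=\mathbb E[\mathbf 1_{\text{root in state }z}\;a\cdot\Sigma(\tau)]$. Since $|a\cdot\Sigma^{\rm cone}|=O(Q)$, the coupling (2) gives
$$\mathbb E\Delta_z=\theta\sqrt N\,h_z+O(Q^2),\qquad\mu_z=Np_z+O(Q^2).$$
For common $z$, we have $0<Np_z\le2\mu_z$ and $Q^4/\mu_z=o(1)$. As $\theta\le1/2$, it follows that
$$(\mathbb E\Delta_z)^2/\mu_z\le h_z^2/p_z+o(1).$$
The state of the root is a function of its view, so $\sum_{z:\,p_z>0}h_z^2/p_z\le a^\top I(\tau)a$. Substituting into (15) completes the proof. ∎
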